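\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Stable Characterization of\\ Aspiration-Weighted Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a decision maker who chooses from a feasible set while watching an influencer whose choices range over a larger one. Ye (2026) models her as mixing a baseline distribution with the influencer's and conditioning on feasibility, and characterizes this rule by several exact conditions. We show that on any feasible set with at least three alternatives, one inequality suffices: an alternative that receives no more than its current choice share of an increase in feasible exposure does not gain probability. Here the model includes its two endpoints, no influence and pure imitation. The characterization is stable. If $\eps$ is the largest violation of the inequality by a group of alternatives, the uniform total-variation distance to the model lies between $\eps/2$ and $100\eps$, however large the menu. The transfer axioms in Ye's revised characterization admit no such upper bound. Given a universe of at least four alternatives, positive choice probabilities, and two cross-menu conditions, an upper bound with another absolute constant holds for the Luce version of the model on all menus, including binary ones.
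\end{abstract}

\section{Introduction}

How close to a model of social influence is a consumer who almost obeys its axioms? A runner copies an athlete's choice of shoes when she can pay for them. A reader takes up a critic's recommendations when the library stocks them. The Aspiration-Weighted Luce Model (AWLM) of \citet{YeFeb} describes such a decision maker (DM) by a baseline distribution and one influence parameter. No actual consumer follows the formula exactly. An axiom is most informative about her if a small violation implies a small error in the formula.

The existing characterizations do not address this question. The original one uses collinearity conditions and an exact relation between response slopes. A recent revision \citep{YeDec} uses three axioms about transfers of exposure between two alternatives. We show below that a rule can satisfy the revised axioms to any desired accuracy while staying a fixed distance from the model.

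We start from a different restriction. Suppose the runner buys trail shoes 30 percent of the time. The athlete replaces some posts about unaffordable shoes with posts about affordable ones, and at most 30 percent of the new posts show trail shoes. Then the runner should buy trail shoes no more often than before. We call this requirement \emph{Share Monotonicity}. It restricts only the direction in which a probability moves.

We have three groups of results. The first concerns a fixed menu with at least three alternatives. Share Monotonicity alone characterizes the model, with influence parameter in $[0,1]$ and no assumption of continuity or positivity. Its largest violation by a group of alternatives equals the distance to the model up to absolute constants (Theorem~\ref{thm:main}). The constants depend neither on the menu nor on the parameters. The theorem also covers exposures with no feasible mass and the menu of all alternatives, which both earlier characterizations leave unrestricted.

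The second group concerns limited variation in exposure, again on menus of at least three alternatives. For continuous, positive rules on a proper menu, the functional form follows from small shifts of exposure into the menu, within any connected open set of exposures (Theorem~\ref{thm:local}). The baseline weights may be negative if that set stays away from the boundary. On a finite grid of exposures, two observations determine parameters that predict all the others, with an explicit error bound, provided the estimated influence is below one (Proposition~\ref{prop:finite}).

The third links menus. With at least four alternatives and positive choice probabilities, two further axioms yield one influence parameter and one Luce utility on all menus. The error is again at most an absolute constant times the largest violation (Theorem~\ref{thm:global}).

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:char} contains the characterizations. Section~\ref{sec:id} turns to identification on finite designs.

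\section{Related Literature}\label{sec:lit}

\paragraph{Stochastic Choice and Aspirations}
The AWLM combines the rule of \citet{Luce} with mixture models of influence such as \citet{CCM}. \citet{GRT} study deterministic choice guided by unavailable alternatives. The model and the problem of characterizing it are due to \citet[Theorems 1 and 2]{YeFeb}. The closest result is \citet[Theorems 5.1 and 5.2]{YeDec}, which treats proper menus of at least three alternatives and exposures with positive feasible mass. Our cross-menu axioms adapt its Conditions C1 and C2. We also follow Ye in first proving affinity at a fixed feasible share and then linking different shares. When the axioms hold exactly, the two approaches describe the same rules on their common domain, endpoints aside. Our contributions are the reduction to one inequality, the additional domains, and the error bounds.

\paragraph{Proportional Rules}
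Affine rules have long been derived from invariance to reallocation. Examples are Johnson's sufficientness postulate \citep{Zabell}, linear opinion pools \citep{McConway}, and surplus sharing \citep{Moulin,JMS}. \citet[Theorem 3]{Yu} obtains the same fractional form for contests with head starts from strict monotonicity, Luce's axiom, and no advantageous reallocation. The exact case of our Lemma~\ref{lem:level} belongs to this tradition. Share Monotonicity is close in spirit to the concatenation axiom of \citet{BGSS}, under which a belief formed from two pooled databases lies between the separate beliefs.

\paragraph{Approximate Axioms}
The stability of functional equations goes back to \citet{Hyers}. \citet{Nascimento} and \citet{CE} prove results of this type in decision theory. We use the classical fact that a bounded function with small second differences is nearly affine \citep{Whitney}, and include its short proof. The difficulty specific to our setting is that the model is nonlinear in the feasible share, and its denominator can be arbitrarily small.

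\section{The Model}\label{sec:model}

Let $\X$ be a finite set of alternatives, and let $S\subseteq\X$ be a menu with $m=|S|\ge2$. An \emph{exposure} is a distribution $q\in\Delta(\X)$. Its restriction to $S$ is $q|_S$, and its \emph{feasible share}, or \emph{level}, is $q_S=q(S)$. When $q_S>0$, its \emph{composition} is $q(\cdot\mid S)=q|_S/q_S$. We use the same notation for conditioning any positive vector. The point mass at $x$ is $\delta_x$.

A \emph{rule} on $S$ is any map $p:\Delta(\X)\to\Delta(S)$. We write $p(q)$ for the choice distribution and $p(A\mid q)$ for the probability of $A\subseteq S$. When menus vary, we write $p(A\mid S;q)$.

\subsection{Influence rules}

\begin{definition}
For $\alpha\in[0,1]$ and $\pi\in\Delta(S)$, the \emph{influence rule} $R_{\alpha,\pi}$ is
\begin{equation}\label{eq:model}
R_{\alpha,\pi}(q)=\frac{(1-\alpha)\pi+\alpha\,q|_S}{1-\alpha+\alpha q_S},
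\end{equation}
with value $\pi$ when the denominator is zero. A family of rules, one for each menu, is an \emph{AWLM} if there are $\alpha\in(0,1)$ and $u:\X\to\mathbb R_{++}$ such that the rule on every $S$ is $R_{\alpha,u(\cdot\mid S)}$.
\end{definition}

The endpoints $\alpha=0$ and $\alpha=1$ are no influence and pure imitation. For $q_S>0$,
\[
R_{\alpha,\pi}(q)=(1-\beta(q_S))\,\pi+\beta(q_S)\,q(\cdot\mid S),
\qquad \beta(\mu)=\frac{\alpha\mu}{1-\alpha+\alpha\mu}.
\]

\subsection{Distance to the model}

For $z\in\mathbb R^S$, let $z(A)=\sum_{x\in A}z(x)$ and $\|z\|=\max_{A\subseteq S}|z(A)|$. On differences of probability vectors, this norm is total variation. The distance from a rule to the model is
\[
d(p)=\inf_{\alpha\in[0,1],\,\pi\in\Delta(S)}\ \sup_{q\in\Delta(\X)}\|p(q)-R_{\alpha,\pi}(q)\|.
\]

\section{Characterization}\label{sec:char}

We begin with a fixed menu. We then restrict the range of exposures, and finally let the menu vary.

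\subsection{Per-menu characterization}

\begin{axiom}[Share Monotonicity]\label{ax:SM}
For all $x\in S$ and all exposures $q,q'$ with $q'_S\ge q_S$,
\begin{equation}\label{eq:SM}
q'(x)-q(x)\le p(x\mid q)\,(q'_S-q_S)
\quad\Longrightarrow\quad
p(x\mid q')\le p(x\mid q).
\end{equation}
\end{axiom}

The premise says that $x$ receives at most its current choice share of the increase in feasible exposure. To measure violations, we apply the same comparison to groups of alternatives:
\[
\eps(p)=\sup\bigl\{p(A\mid q')-p(A\mid q):\ q'_S\ge q_S,\ \ q'(A)-q(A)\le p(A\mid q)(q'_S-q_S)\bigr\}.
\]
The supremum is over $q$, $q'$ and $A\subseteq S$. Let $\eps_1(p)$ be the same supremum over singletons $A$. Then $0\le\eps_1(p)\le\eps(p)$, and Axiom~\ref{ax:SM} says that $\eps_1(p)=0$. Put
\[
e(p)=\min\{\eps(p),\ m\,\eps_1(p)\}.
\]

\begin{lemma}[Three comparisons]\label{lem:three}
Let $e=e(p)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
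\item If $q_S=q'_S$ and $q(A)=q'(A)$, then $|p(A\mid q')-p(A\mid q)|\le e$.
\item If $q_S=q'_S$ and $q'(x)\le q(x)$, then $p(x\mid q')\le p(x\mid q)+e$.
\item If $q'|_S=q|_S+t\,p(q)$ for some $t\ge0$, then $\|p(q')-p(q)\|\le e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) holds because $\eps_1(p)\le e$. With the bound $\eps(p)$, parts (i) and (iii) follow from the definition, applied to a set and to its complement in $S$. It remains to prove them with the bound $m\eps_1(p)$.

In (iii), each coordinate rises by at most $\eps_1(p)$. Since both vectors sum to one, their distance is at most $m\eps_1(p)$. In (i), let $q''$ agree with $q$ on $A$ and with $q'$ elsewhere. This is an exposure at the same level. Passing from $q$ to $q''$ changes the probability of $A$ by at most $|A|\eps_1(p)$. Passing from $q''$ to $q'$ changes the probability of $S\setminus A$, and hence that of $A$, by at most $(m-|A|)\eps_1(p)$.
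\end{proof}

Part (iii) says that showing the DM more of what she already chooses barely changes her choices. With $t=0$, it says that the allocation of infeasible exposure barely matters. Parts (i) and (ii) determine behavior within a level.

\begin{lemma}[Approximate level-affine form]\label{lem:level}
Let $m\ge3$ and $e=e(p)$. For each attainable level $\mu>0$, there are $b_\mu\in[0,1]$ and $a_\mu\in\mathbb R^S_+$ with $a_\mu(S)=1-b_\mu$ such that $L_\mu(y)=a_\mu+b_\mu y$ satisfies
\[
\|p(q)-L_\mu(q(\cdot\mid S))\|\le9e\qquad\text{whenever }q_S=\mu.
\]
\end{lemma}

\begin{proof}
For each $y\in\Delta(S)$, fix an exposure with restriction $\mu y$, and let $f(y)$ be the choice distribution there. For a nonempty $A\subsetneq S$ and $t\in[0,1]$, let $F_A(t)$ be the average of the infimum and supremum of
\[
\{p(A\mid q):q_S=\mu,\ q(A)=\mu t\}.
\]
By Lemma~\ref{lem:three}(i), every member of this set is within $e/2$ of $F_A(t)$. Also $F_{S\setminus A}(1-t)=1-F_A(t)$.

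\medskip\noindent\emph{Step 1: Each $F_A$ is nearly affine.}
By the last identity, we may assume $|S\setminus A|\ge2$. Split $S\setminus A$ into nonempty sets $B$ and $C$, and pick one alternative from each of $A,B,C$. For $0\le h\le\min\{t,1-t\}$, consider the following distributions on these three alternatives:
\begin{align*}
y_1&=(t+h,\,1-t-h,\,0), & y_2&=(t,\,1-t,\,0),\\
y_3&=(t,\,1-t-h,\,h), & y_4&=(t-h,\,1-t,\,h).
\end{align*}
Let $z=f(y_1)-f(y_2)-f(y_3)+f(y_4)$. The pairs $(y_1,y_3)$ and $(y_2,y_4)$ agree on $B$, so $|z(B)|\le2e$. The pairs $(y_1,y_2)$ and $(y_3,y_4)$ agree on $C$, so $|z(C)|\le2e$. Since $z(S)=0$, we get $|z(A)|\le4e$. Hence
\[
|F_A(t+h)-2F_A(t)+F_A(t-h)|\le6e.
\]
Let $g(t)=F_A(t)-(1-t)F_A(0)-tF_A(1)$ and $K=\sup|g|<\infty$. With $h=\min\{t,1-t\}$, one of $g(t\pm h)$ is zero, so $2|g(t)|\le K+6e$. Therefore $K\le6e$.

\medskip\noindent\emph{Step 2: The slopes nearly agree.}
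Label two alternatives of $S$ as $1$ and $2$, and put
\begin{equation}\label{eq:ab}
c=\min\{f(\delta_1)(1),\,f(\delta_2)(1)\},\qquad
b_\mu=f(\delta_1)(1)-c,\qquad
a_\mu=f(\delta_1)-b_\mu\delta_1.
\end{equation}
These have the required signs and total. Lemma~\ref{lem:three}(ii) gives $|f(\delta_x)(1)-c|\le e$ for every $x\ne1$.

Let $A$ be nonempty with $1\notin A$, and take $x\in A$. Lemma~\ref{lem:three}(i), applied to $A\cup\{1\}$, gives
\[
|f(\delta_x)(A)+f(\delta_x)(1)-a_\mu(A)-b_\mu-c|\le e.
\]
Thus $|F_A(1)-a_\mu(A)-b_\mu|\le5e/2$. Also $|F_A(0)-a_\mu(A)|\le e/2$. By Step 1, every $q$ at level $\mu$ satisfies
\[
|p(A\mid q)-a_\mu(A)-b_\mu\,q(A\mid S)|\le e/2+6e+5e/2=9e.
\]
Sets containing $1$ follow by taking complements.
\end{proof}

Lemma~\ref{lem:level} allows a different baseline and slope at each level. The main theorem shows that one pair $(\alpha,\pi)$ serves for all of them. Calibrating at $q_S=1$ would not give a uniform bound, since errors there can be magnified by $1/(1-\alpha)$ at low levels. The proof instead selects a level suited to the rule.

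\begin{theorem}[Stable Per-menu Characterization]\label{thm:main}
Let $S\subseteq\X$ with $|S|\ge3$, and let $p$ be any rule on $S$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The rule satisfies Axiom~\ref{ax:SM} if and only if $p=R_{\alpha,\pi}$ for some $\alpha\in[0,1]$ and $\pi\in\Delta(S)$.
\item In all cases,
\[
\tfrac12\,\eps(p)\ \le\ d(p)\ \le\ 100\,\min\{\eps(p),\ |S|\,\eps_1(p)\}.
\]
\end{enumerate}
In \textup{(i)}, $\alpha=p(x\mid\delta_x)-p(x\mid\delta_y)$ for any distinct $x,y\in S$, and $\pi$ is unique if $\alpha<1$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
Let $R=R_{\alpha,\pi}$ be within $\delta$ of $p$ at every exposure. Let $q,q',A$ satisfy the constraints in the definition of $\eps(p)$, and let $D\le D'$ be the denominators in \eqref{eq:model} at $q$ and $q'$. Then
\begin{align*}
D'R(A\mid q')&=D\,R(A\mid q)+\alpha\,(q'(A)-q(A))\\
&\le D\,(p(A\mid q)+\delta)+(D'-D)\,p(A\mid q).
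\end{align*}
If $D'>0$, this gives $R(A\mid q')\le p(A\mid q)+\delta$. If $D'=0$, the same inequality holds because $R(q')=R(q)=\pi$. So $p(A\mid q')\le p(A\mid q)+2\delta$. This proves the lower bound. With $\delta=0$, it shows that influence rules satisfy the axiom.

\medskip\noindent\textbf{Upper bound.}
Let $e=e(p)$. We construct an influence rule within $100e$ of $p$ at every exposure. The case $e=0$ then completes (i). We may assume $e\le1/100$, since total variation is at most one. If $S=\X$, the only level is $1$, and Lemma~\ref{lem:level} gives the result. So let $S\ne\X$.

For a level $\nu\in(0,1]$ with $b_\nu<1$, define
\[
P_\nu(q)=\frac{a_\nu+b_\nu\,q|_S/\nu}{1-b_\nu+b_\nu q_S/\nu}.
\]
This is the influence rule with baseline $a_\nu/(1-b_\nu)$ and parameter $b_\nu/(b_\nu+\nu(1-b_\nu))$.

\medskip\noindent\emph{Step 1: Levels below $\nu$.}
For any $\nu\in(0,1]$ and any $q$ with $q_S\le\nu$, there is an exposure at level $\nu$ with restriction $q|_S+(\nu-q_S)p(q)$. Lemmas~\ref{lem:three}(iii) and~\ref{lem:level} give
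\begin{equation}\label{eq:echo}
\Bigl\|p(q)-L_\nu\Bigl(\frac{q|_S+(\nu-q_S)p(q)}{\nu}\Bigr)\Bigr\|\le10e.
\end{equation}
When $b_\nu<1$, the vector inside the norm is $(1-b_\nu+b_\nu q_S/\nu)(p(q)-P_\nu(q))$. Hence
\begin{equation}\label{eq:down}
\|p(q)-P_\nu(q)\|\le\frac{10e}{1-b_\nu}\qquad\text{if }q_S\le\nu\text{ and }b_\nu<1.
\end{equation}

\medskip\noindent\emph{Step 2: Levels above $\nu$.}
Let $0<\nu<\mu\le1$, and put
\[
\rho=\nu/\mu,\qquad
\theta=\rho+(1-\rho)b_\nu,\qquad
\Phi(y)=\rho y+(1-\rho)L_\nu(y)=\theta y+(1-\rho)a_\nu.
\]
Apply \eqref{eq:echo}, with $\mu$ in place of $\nu$, to an exposure $q$ with $q|_S=\nu y$. The net coefficient of $p(q)$ inside the norm is $1-b_\mu(1-\rho)\in[0,1]$. Replacing $p(q)$ by $L_\nu(y)$ therefore costs at most $9e$, and
\begin{equation}\label{eq:link}
\|L_\nu(y)-L_\mu(\Phi(y))\|\le19e\qquad\text{for all }y\in\Delta(S).
\end{equation}
Comparing two distinct point masses $y$ gives
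\begin{equation}\label{eq:slope}
|b_\nu-\theta b_\mu|\le38e.
\end{equation}

Now suppose $b_\nu<1$, and let $\pi=a_\nu/(1-b_\nu)$. Then $\Phi(y)=\theta y+(1-\theta)\pi$, so $\Phi(\pi)=\pi$. At level $\mu$ and composition $y$, the rule $P_\nu$ equals $L^*(y)=(\rho a_\nu+b_\nu y)/\theta$. Substitution shows that $L^*(\Phi(y))=L_\nu(y)$. By \eqref{eq:link}, the affine map $E=L_\mu-L^*$ satisfies $\|E(\Phi(y))\|\le19e$ for all $y$. Since
\[
\theta E(y)=E(\Phi(y))-(1-\theta)E(\Phi(\pi)),
\]
we have $\|E(y)\|\le19e(2-\theta)/\theta$. Together with Lemma~\ref{lem:level}, this gives
\begin{equation}\label{eq:up}
\|p(q)-P_\nu(q)\|\le66e\qquad\text{if }q_S=\mu,\ b_\nu<1,\text{ and }\theta\ge\tfrac12.
\end{equation}

\medskip\noindent\emph{Step 3: Choosing the level.}
Let $G=\{\nu\in(0,1]:b_\nu\le0.9\}$, and suppose first that $G$ is nonempty. Choose $\nu\in G$ with $\nu>0.99\sup G$. By \eqref{eq:down}, the error of $P_\nu$ is at most $100e$ at all levels up to $\nu$. By \eqref{eq:up}, it suffices to show that $\theta\ge1/2$ for every $\mu>\nu$.

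If $\nu\ge0.99$, then $\theta\ge\rho\ge0.99$. Otherwise, $\mu_0=\nu/0.99$ is a level above $\sup G$, so $b_{\mu_0}>0.9$. Applying \eqref{eq:slope} to $\nu$ and $\mu_0$ gives
\[
b_\nu\ge0.99\cdot0.9-0.38>\tfrac12.
\]
Since $\theta\ge b_\nu$ for every $\mu>\nu$, the claim follows.

\medskip\noindent\emph{Step 4: Near imitation.}
Suppose $G$ is empty, and fix $\mu>0$. For $0<\nu<\mu$, inequality \eqref{eq:slope} and $\theta\le b_\nu+\rho$ give
\[
0.9\,(1-b_\mu)\le b_\nu(1-b_\mu)\le\rho+38e.
\]
Letting $\nu\to0$ yields $1-b_\mu\le43e$. As $\|L_\mu(y)-y\|\le1-b_\mu$, we obtain $\|p(q)-q(\cdot\mid S)\|\le52e$ whenever $q_S>0$. Let $\pi$ be the choice at any one exposure of level zero. By Lemma~\ref{lem:three}(iii), choices at all such exposures are within $e$ of $\pi$. Thus $R_{1,\pi}$ is within $52e$ of $p$.

\medskip
Finally, the formula for $\alpha$ and the uniqueness of $\pi$ follow from $R_{\alpha,\pi}(\delta_x)=(1-\alpha)\pi+\alpha\delta_x$ for $x\in S$.
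\end{proof}

\begin{remark}[Sharpness]
The lower bound shows that the linear rate in $\eps(p)$ is optimal. We do not claim that the constant $100$ is. The order $|S|$ in the singleton bound is also necessary. Take uniform distributions on two disjoint subsets of size $\lfloor m/2\rfloor$. Let $p$ equal the first at one exposure of level $1$ and the second everywhere else. Then $\eps_1(p)\le1/\lfloor m/2\rfloor$. Influence rules are continuous at that exposure, so $d(p)\ge1/2$.
\end{remark}

\begin{remark}[Binary menus]\label{rem:binary}
The theorem fails for $S=\{x,y\}$. Let $g(t)=(1+t^2)/3$, and let $p(x\mid q)$ be the unique $P\in[0,1]$ with $P=g(q(x)+(1-q_S)P)$. Under the premise of \eqref{eq:SM}, the argument of $g$ at the old $P$ weakly falls. Since $g$ is an increasing contraction, the solution weakly falls too. The comparison for $y$ is symmetric. So Axiom~\ref{ax:SM} holds, but $p$ is not affine at level $1$.
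\end{remark}

\paragraph{Comparison with the transfer axioms.}
\citet{YeDec} imposes three conditions at positive levels. Exposure Reallocation Independence and Relative Choice Independence require, for single alternatives, that the following quantities vanish:
\begin{enumerate}[label=(\alph*),nosep]
\item $|p(A\mid q')-p(A\mid q)|$, where $q'$ arises from $q$ by a transfer between two alternatives of $S\setminus A$;
\item $|p(A\mid q')p(B\mid q)-p(B\mid q')p(A\mid q)|$, where $q'$ arises by a transfer from one infeasible alternative to some $k\in S$, and $A,B\subseteq S\setminus\{k\}$ are disjoint.
\end{enumerate}
Partial Responsiveness requires that some transfer within $S$, at level $1$, raise the recipient's probability by a positive amount smaller than the transfer. Let $\eta(p)$ be the supremum of (a) and (b) over $q_S>0$ and over all sets $A,B$. Allowing sets can only increase $\eta(p)$. Even so, it does not control the distance to the model.

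\begin{proposition}[Instability of the transfer axioms]\label{prop:unstable}
In each case below, there is a rule that satisfies Partial Responsiveness and has $d(p)\ge1/6$, even when distance is measured only at positive levels.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $|S|=3$, $|\X|=5$, and $\eta(p)$ is smaller than any prescribed positive number.
\item $S\ne\X$ has any size $m\ge3$, $p(q)$ depends only on $q|_S$, and $\eta(p)\le1/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:unstable}.
\end{proof}

\subsection{Local characterization}

An influencer may be unwilling to change her content much, or to reduce the exposure of any affordable product. Call $(q,q')$ an \emph{addition} if $q'\ge q$ on $S$ and $q'\le q$ on $\X\setminus S$. Additions include no reallocation within $S$, which is the comparison on which both earlier characterizations begin. For continuous, positive rules, small additions still determine the functional form.

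\begin{theorem}[Local Characterization]\label{thm:local}
Let $S\subsetneq\X$ with $|S|\ge3$. Let $U$ be a nonempty connected open subset of the relative interior of $\Delta(\X)$, and let $p:U\to\Delta(S)$ be continuous with strictly positive coordinates. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Every point of $U$ has a neighborhood in which \eqref{eq:SM} holds for all additions and all $x\in S$.
\item There are $a\in\mathbb R^S$ and $\lambda\ge0$ such that, throughout $U$, the vector $a+\lambda q|_S$ is strictly positive and
\[
p(q)=\frac{a+\lambda\,q|_S}{a(S)+\lambda q_S}.
\]
\end{enumerate}
If these hold and $\inf_{q\in U}q(x)=0$ for each $x\in S$, then $p$ is the restriction of an influence rule.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Cross-menu characterization}

Suppose we now observe a rule on every menu with at least two alternatives, and that all choice probabilities are positive. Two axioms connect the menus.

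\begin{axiom}[Common Response]\label{ax:CR}
If $x\in S\subseteq T$, $|S|=2$, and $q_S=q_T=q'_S=q'_T$, then
\[
p(x\mid S;q')-p(x\mid S;q)=p(x\mid T;q')-p(x\mid T;q).
\]
\end{axiom}

\begin{axiom}[Luce without Exposure]\label{ax:LU}
If $A\subseteq S\subseteq T$ and $q_S=0$, then
\[
p(A\mid S;q)=\frac{p(A\mid T;q)}{p(S\mid T;q)}.
\]
\end{axiom}

Axiom~\ref{ax:CR} says that unexposed alternatives do not alter the response to a shift between two exposed ones. Axiom~\ref{ax:LU} imposes Luce's condition on sets that the influencer ignores. They involve more comparisons than Conditions C1 and C2 of \citet{YeDec}, whose theorem also allows incomplete families of menus. In return, they cover binary menus and $\X$, and they yield an error bound.

Let $e^*$ be the supremum of $e(p(\cdot\mid S;\cdot))$ over menus and of the absolute differences between the two sides in Axioms~\ref{ax:CR} and~\ref{ax:LU}.

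\begin{theorem}[Stable Global Characterization]\label{thm:global}
There is an absolute constant $C$ with the following property. If $|\X|\ge4$ and all choice probabilities are positive, then there are $\alpha\in[0,1]$ and $u:\X\to\mathbb R_{++}$ such that
\[
\|p(\cdot\mid S;q)-R_{\alpha,u(\cdot\mid S)}(q)\|\le Ce^*
\qquad\text{for all }|S|\ge2\text{ and all }q\in\Delta(\X).
\]
In particular, such a family is an AWLM if and only if it satisfies Axioms~\ref{ax:SM}--\ref{ax:LU} and the rule on some menu is nonconstant.
\end{theorem}

\begin{proof}
Write $e=e^*$ and $p_S(q)=p(\cdot\mid S;q)$. Throughout, $O(e)$ denotes a scalar or vector whose norm is at most an absolute constant times $e$. By enlarging $C$, we may assume that $e$ is below any fixed positive absolute constant.

\medskip\noindent\emph{Step 1: One influence parameter.}
Fix a three-element menu $T^*$, and let $\alpha$ be the parameter supplied by Theorem~\ref{thm:main} on $T^*$. We claim that on every menu $S$,
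\begin{equation}\label{eq:incr}
p_S(q)-p_S(q')=\beta(\mu)\bigl(q(\cdot\mid S)-q'(\cdot\mid S)\bigr)+O(e)
\qquad\text{if }q_S=q'_S=\mu>0.
\end{equation}
For $|S|\ge3$, Lemma~\ref{lem:level} gives this with a slope $b_{S,\mu}$ in place of $\beta(\mu)$. Comparing two point-mass compositions shows that $b_{T^*,\mu}=\beta(\mu)+O(e)$.

For distinct $x,y\in S$, let $q$ and $q'$ put mass $\mu$ on $x$ and on $y$, respectively, and the remainder outside $S$. Axiom~\ref{ax:CR} gives
\[
b_{S,\mu}=p(x\mid\{x,y\};q)-p(x\mid\{x,y\};q')+O(e).
\]
By Lemma~\ref{lem:three}(iii), the location of the remainder affects the right side by $O(e)$. So two menus that share a pair and attain level $\mu$ have slopes within $O(e)$. Any $S$ is joined to $T^*$ by at most four such links: pass to a triple inside $S$, and replace its elements one at a time. Triples attain every level because $|\X|\ge4$. This proves \eqref{eq:incr} for $|S|\ge3$.

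If $|S|=2$, choose a triple $T\supset S$. Move the infeasible mass of $q$ and $q'$ outside $T$, at a cost of $O(e)$. Then Axiom~\ref{ax:CR} and \eqref{eq:incr} for $T$ give \eqref{eq:incr} for $S$.

\medskip\noindent\emph{Step 2: Baselines on proper menus.}
For $S\ne\X$, let $\pi_S$ be the choice at one fixed exposure of level zero. By Lemma~\ref{lem:three}(iii), choice at any exposure with restriction $\mu\pi_S$ is within $e$ of $\pi_S$. Using such an exposure as $q'$ in \eqref{eq:incr} yields
\begin{equation}\label{eq:proper}
p_S(q)=R_{\alpha,\pi_S}(q)+O(e).
\end{equation}
The same lemma gives \eqref{eq:proper} at level zero. Together with Axiom~\ref{ax:LU}, it also gives
\begin{equation}\label{eq:cond}
\|\pi_B-\pi_S(\cdot\mid B)\|\le2e\qquad\text{for }\emptyset\ne B\subseteq S\subsetneq\X,
\end{equation}
where $\pi_{\{x\}}=\delta_x$.

\medskip\noindent\emph{Step 3: One utility.}
We first find alternatives $j\ne k$ such that $k$ minimizes $\pi_{\X\setminus\{j\}}$ and $\pi_{\{j,k\}}(j)\le\frac12+2e$. Fix any $i$, and let $i'$ minimize $\pi_{\X\setminus\{i\}}$. If $\pi_{\{i,i'\}}(i)\le\frac12$, take $(j,k)=(i,i')$. Otherwise take $j=i'$, and let $k$ minimize $\pi_{\X\setminus\{j\}}$. The required inequality is immediate if $k=i$, and follows from \eqref{eq:cond} if $k\ne i$.

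Set $u=\pi_{\X\setminus\{j\}}$ on $\X\setminus\{j\}$, and $u(j)=u(k)\,\pi_{\{j,k\}}(j)/\pi_{\{j,k\}}(k)$. For $e\le1/12$,
\[
u(j)\le2u(k)\le2u(x)\qquad\text{for all }x\ne j.
\]
We claim that $\pi_S=u(\cdot\mid S)+O(e)$ for every proper menu. If $j\notin S$, this is \eqref{eq:cond}. For the remaining menus, note that an $O(e)$ change in a probability of at most $2/3$ changes the corresponding odds by $O(e)$.

For $x\notin\{j,k\}$, let $w=\pi_{\{j,k,x\}}$. By \eqref{eq:cond},
\[
\frac{w(j)}{w(k)}=\frac{u(j)}{u(k)}+O(e),\qquad
\frac{w(k)}{w(x)}=\frac{u(k)}{u(x)}+O(e).
\]
Both leading terms are at most $2$, so $w(j)/w(x)=u(j)/u(x)+O(e)$. By \eqref{eq:cond}, the claim holds for $\{j,x\}$. It holds for $\{j,k\}$ by construction.

Now let $S=B\cup\{j\}$ be a proper menu with $j\notin B$, and take $x\in B$. By \eqref{eq:cond} and the cases already proved,
\[
\frac{\pi_S(j)}{\pi_S(x)}=\frac{u(j)}{u(x)}+O(e),\qquad
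\pi_S(\cdot\mid B)=u(\cdot\mid B)+O(e).
\]
Multiplying the first relation by the $x$-coordinate of the second gives $\pi_S(j)/\pi_S(B)=u(j)/u(B)+O(e)$. With the second relation, this proves the claim. By \eqref{eq:proper}, the desired bound holds on all proper menus.

\medskip\noindent\emph{Step 4: The menu $\X$.}
Normalize $u(\X)=1$. By \eqref{eq:incr}, there is a fixed vector $g$ with $g(\X)=0$ such that
\[
p_\X(q)=(1-\alpha)u+\alpha q+g+O(e)\qquad\text{for all }q.
\]
For $z\in\X$, apply Axiom~\ref{ax:LU} with $S=\X\setminus\{z\}$, $T=\X$, and $q=\delta_z$. By Steps 2 and 3, the restriction of $p_\X(\delta_z)$ to $\X\setminus\{z\}$ is within $O(e)$ of a multiple of $u$. Hence $g=c_zu+O(e)$ on $\X\setminus\{z\}$ for some scalar $c_z$.

Let $z,z'$ be two alternatives with the smallest values of $u$. The others have total weight at least $1/2$, and summing over them gives $c_z-c_{z'}=O(e)$. So $g=c_zu+O(e)$ on all of $\X$. Since $g(\X)=0$, we get $c_z=O(e)$ and $g=O(e)$.

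\medskip\noindent\emph{Step 5: The exact case.}
If the axioms hold, then $e=0$ and the representation is exact. Positivity excludes $\alpha=1$, and a nonconstant rule excludes $\alpha=0$. Conversely, an AWLM has nonconstant rules and satisfies Axiom~\ref{ax:SM}, since the lower-bound argument in Theorem~\ref{thm:main} applies to every menu. Both sides of Axiom~\ref{ax:CR} equal $\alpha(q'(x)-q(x))/(1-\alpha+\alpha q_S)$, and both sides of Axiom~\ref{ax:LU} equal $u(A\mid S)$.
\end{proof}

\section{Identification}\label{sec:id}

\citet{YeFeb} shows that two suitable exposures identify the parameters when the model is correct. We ask what two exposures reveal when it is only approximately correct and the set of possible exposures is finite.

Suppose the influencer publishes $N$ posts, so exposures lie in
\[
\mathcal D_N=\{q\in\Delta(\X):Nq\in\mathbb Z^\X\}.
\]
For $p:\mathcal D_N\to\Delta(S)$, define $\eps_N(p)$ like $\eps(p)$, using only exposures in $\mathcal D_N$. Label two alternatives of $S$ as $1$ and $2$, and put
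\[
\hat\alpha=\max\{0,\ p(1\mid\delta_1)-p(1\mid\delta_2)\},\qquad
\hat\pi=\frac{p(\delta_1)-\hat\alpha\delta_1}{1-\hat\alpha}.
\]

\begin{proposition}[Prediction from two exposures]\label{prop:finite}
If $|S|\ge3$ and $\hat\alpha<1$, then $\hat\pi\in\Delta(S)$ and
\[
\|p(q)-R_{\hat\alpha,\hat\pi}(q)\|\le\frac{10\,\eps_N(p)+\hat\alpha/N}{1-\hat\alpha+\hat\alpha q_S}
\qquad\text{for all }q\in\mathcal D_N.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

The bound does not involve the number of alternatives. It concerns population choice probabilities, so sampling error would have to be added in an application.

\section{Conclusion}

On menus of at least three alternatives, the aspiration-weighted formula follows from one restriction on the direction of choice responses. The largest violation of that restriction by a group of alternatives measures, up to absolute constants, how badly the formula fits. Two questions remain open here. One is the best constant in Theorem~\ref{thm:main}. The other is whether a similar bound holds when violations and errors are averaged over a distribution of exposures.

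\appendix
\section{Notation Glossary}
\begin{align*}
q|_S,\ q_S,\ q(\cdot\mid S)&:\ \text{restriction, level, and composition of an exposure},\\
R_{\alpha,\pi}&:\ \text{influence rule with parameter $\alpha$ and baseline $\pi$},\\
d(p)&:\ \text{uniform distance from $p$ to the influence rules},\\
\eps(p),\ \eps_1(p)&:\ \text{largest violation by a group and by one alternative},\\
e(p)&:\ \min\{\eps(p),|S|\eps_1(p)\},\\
L_\mu(y)=a_\mu+b_\mu y&:\ \text{affine approximation at level $\mu$}.
\end{align*}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:unstable}}\label{app:unstable}

Label three alternatives of $S$ as $1,2,3$. Both examples have the form
\[
p(q)=\frac{\kappa\,\pi(q)+q|_S}{\kappa+q_S},\qquad
\pi(q)=(1-\varphi(q))\,\delta_1+\varphi(q)\,\delta_2,
\]
with $\kappa>0$ and $\varphi(q)\in[0,1]$. Given a transfer from $q$ to $q'$, let $\tilde p$ be the value of this formula at $q'$ with $\pi(q)$ in place of $\pi(q')$. Quantities (a) and (b) vanish when $\tilde p$ replaces $p(q')$. Each is therefore at most
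\[
\|p(q')-\tilde p\|=\frac{\kappa\,|\varphi(q')-\varphi(q)|}{\kappa+q'_S}.
\]
For (b), this uses $p(A\mid q)+p(B\mid q)\le1$.

(i) Let $\X\setminus S=\{z,z'\}$, $\varphi(q)=q(z)$, and $\kappa\le1/3$. A transfer within $S$ leaves $\varphi$ unchanged. A transfer of $t$ into $S$ changes it by at most $t\le q'_S$. Hence $\eta(p)\le\kappa$. Choices at $\kappa\delta_3+(1-\kappa)\delta_z$ and $\kappa\delta_3+(1-\kappa)\delta_{z'}$ are at distance $(1-\kappa)/2$, whereas every influence rule gives them the same value. Thus $d(p)\ge(1-\kappa)/4\ge1/6$.

(ii) Let $\kappa=1$ and $\varphi(q)=|\{x\in S:q(x)>0\}|/m$. A transfer changes $\varphi$ by at most $1/m$, so $\eta(p)\le1/m$. As exposures with support $S$ approach $\delta_3$, choice converges to a point at distance $(1-1/m)/2$ from $p(\delta_3)$. Influence rules are continuous at $\delta_3$, so $d(p)\ge(1-1/m)/4\ge1/6$.

In both examples, a small transfer $t$ within $S$, starting from an exposure with support $S$, raises the recipient's probability by $t/(1+\kappa)$. So Partial Responsiveness holds. \qed

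\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\textbf{(ii)$\Rightarrow$(i).} This follows from the identity
\[
(a(S)+\lambda q'_S)\bigl(p(x\mid q')-p(x\mid q)\bigr)
=\lambda\bigl(q'(x)-q(x)-p(x\mid q)(q'_S-q_S)\bigr).
\]

\noindent\textbf{(i)$\Rightarrow$(ii).} Fix $q^0\in U$. Choose a neighborhood $V\subseteq U$ of $q^0$ on which \eqref{eq:SM} holds for additions and every choice probability is at least some $\gamma>0$.

\medskip\noindent\emph{Step 1: From additions to all nearby pairs.}
Let $\zeta$ be uniform on $\X\setminus S$, and extend vectors on $S$ by zero. Choose $t>0$ and an open neighborhood $V'\subseteq V$ of $q^0$ with two properties. First, $q-tr+t\zeta\in V$ for all $q\in V'$ and $r\in\Delta(S)$. Second, any two points of $V'$ differ in each coordinate by less than $t\min\{\gamma,1/|\X\setminus S|\}$.

Fix $q\in V'$. By Brouwer's theorem, the continuous map $r\mapsto p(q-tr+t\zeta)$ from $\Delta(S)$ to itself has a fixed point $r$. Put $q^-=q-tr+t\zeta$. Since $r=p(q^-)\ge\gamma$, the pair $(q^-,q')$ is an addition for every $q'\in V'$. Moreover,
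\[
q'(x)-q^-(x)-r(x)(q'_S-q^-_S)=q'(x)-q(x)-r(x)(q'_S-q_S).
\]
Taking $q'=q$ in \eqref{eq:SM}, with starting point $q^-$, gives $p(q)\le r$ and hence $p(q)=r$. The displayed identity now shows that \eqref{eq:SM} holds for all $q,q'\in V'$, whatever the sign of $q'_S-q_S$.

\medskip\noindent\emph{Step 2: One level.}
By Step 1, on $V'$ the probability of $x$ depends only on $q(x)$ and $q_S$, and is nondecreasing in $q(x)$ at a fixed level. We may therefore regard $p$ as a function of $v=q|_S$. Because $S\ne\X$, these vectors fill a neighborhood of $v^0=q^0|_S$ in $\mathbb R^S$.

At level $\mu_0=q^0_S$, let $g_x(h)$ be the change in the probability of $x$ when its exposure changes from $v^0(x)$ to $v^0(x)+h$. For distinct $x,y,z$ and small $h,k$,
\[
g_x(h)+g_y(k)+g_z(-h-k)=0.
\]
Setting $k=0$ and then $h=0$ shows that all $g_x$ agree near zero. The equation then says that their common value is additive near zero. By continuity and monotonicity, it equals $\lambda h$ with $\lambda\ge0$. Thus $p(v)=a+\lambda v$ near $v^0$ at level $\mu_0$, where $a(S)+\lambda\mu_0=1$.

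\medskip\noindent\emph{Step 3: Nearby levels.}
For $v$ near $v^0$, the vector $v^*=v+(\mu_0-v(S))p(v)$ is near $v^0$ and has level $\mu_0$. By Step 1, $p(v^*)\le p(v)$, so the two are equal. Substituting $p(v^*)=a+\lambda v^*$ gives
\begin{equation}\label{eq:localid}
(a(S)+\lambda q_S)\,p(q)=a+\lambda\,q|_S
\end{equation}
near $q^0$.

\medskip\noindent\emph{Step 4: The whole domain.}
Since $q^0$ was arbitrary, $p$ is real analytic on $U$. As $U$ is connected, \eqref{eq:localid} extends from one neighborhood to all of $U$.

Suppose $a(S)+\lambda q_S$ vanishes somewhere in $U$. Then $a+\lambda q|_S=0$ at all nearby exposures of that level, which forces $\lambda=0$. But then $a(S)=1$, a contradiction. So this factor is positive throughout $U$, and (ii) follows.

If $\inf_Uq(x)=0$ for each $x\in S$, positivity of $a+\lambda q|_S$ implies $a\ge0$. Then $p$ is an influence rule with $\alpha=\lambda/(a(S)+\lambda)$. \qed

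\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Write $e=\eps_N(p)$. Parts (i) and (ii) of Lemma~\ref{lem:three} hold on $\mathcal D_N$ by the definition of $e$. The proof of Lemma~\ref{lem:level} at level $1$ applies on this grid: if $t$ is a multiple of $1/N$, so is $h=\min\{t,1-t\}$, and all four compositions lie in $\mathcal D_N$. Formula \eqref{eq:ab} gives $b_1=\hat\alpha$ and $a_1=(1-\hat\alpha)\hat\pi$. In particular, $\hat\pi\in\Delta(S)$.

Fix $q\in\mathcal D_N$ and a nonempty $A\subsetneq S$. Form $q'\in\mathcal D_N$ by moving all infeasible mass into $S$. Give $\lfloor N(1-q_S)p(A\mid q)\rfloor/N$ of it to an alternative in $A$, and the rest to one in $S\setminus A$. The definition of $e$ and the bound at level $1$ give
\begin{align*}
p(A\mid q)&\ge p(A\mid q')-e\\
&\ge(1-\hat\alpha)\hat\pi(A)+\hat\alpha\bigl[q(A)+(1-q_S)p(A\mid q)-1/N\bigr]-10e.
\end{align*}
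Rearranging,
\[
(1-\hat\alpha+\hat\alpha q_S)\bigl(p(A\mid q)-R_{\hat\alpha,\hat\pi}(A\mid q)\bigr)\ge-10e-\hat\alpha/N.
\]
The same inequality for $S\setminus A$ supplies the upper bound. \qed

\end{document}
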